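# Quasi-Newton Methods for Generalized Equations in Uniformly Smooth Spaces: Dimension-Free Superlinear Convergence under Small Compact Nonsmoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deterministic quasi-Newton method, with set-valued approximations, for the inclusion $0\in f(x)+F(x)$ on a uniformly smooth Banach space. The mapping $f$ is accessed only through its values. It is assumed to be B-differentiable at the solution, with a B-derivative that differs from the initial operator $B_0$ by a compact, possibly nonlinear, $\delta$-Lipschitz mapping. If the linearization with $B_0$ is metrically regular with a constant below $1/\delta$, the method converges q-superlinearly from every nearby starting point, for a suitable selection of solutions of the linearized inclusions. Any local selection will do when the solution of the linearization is isolated. The first $k$ iterations use at most $3k+o(k)$ values of $f$, and the rate is uniform over problems with given moduli of smoothness, differentiability and compactness. In dimension at least two, this covers all problems in the superlinear convergence theorem of Adly and Ngai, whose hypotheses are shown to force Fréchet differentiability at the solution. Neither compactness nor B-differentiability can be omitted.

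**Keywords:** Quasi-Newton methods, generalized equations, B-differentiability, superlinear convergence, metric regularity, uniformly smooth spaces.

**2020 Mathematics Subject Classification:** 49J53, 65J15, 65K15, 90C53, 46B20.

## 1. Introduction and preliminaries

Let $X,Y$ be real Banach spaces, $f\colon X\to Y$ and $F\colon X\rightrightarrows Y$. This paper concerns the computation of a solution $\bar x$ of

$$0\in f(x)+F(x) \tag{1}$$

when $F$ is known and only the values of $f$ are available. Equations, complementarity problems and variational inequalities all have this form. A quasi-Newton step from a point $z$ solves

$$0\in f(z)+\mathcal B(x-z)+F(x), \tag{2}$$

where $\mathcal B$ is a linear operator, or more generally a multifunction, built from computed values of $f$.

For smooth $f$ the theory is well developed. Broyden's method converges superlinearly in finite dimensions [4]. It also does so in Hilbert spaces if the initial operator $B_0$ is a small compact perturbation of $Df(\bar x)$; see [7, 9], and [2] for generalized equations with a Hilbert–Schmidt perturbation. Explicit rates are given in [11]. The Dennis–Moré theorem [6] and its nonsmooth versions [1, 5] tell how accurate $\mathcal B$ should be, but do not construct it.

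Less is known for nonsmooth $f$. Ip and Kyparisis [8] obtained superlinear convergence under strong differentiability at the solution, a requirement weakened by Qi [17]. Potra, Qi and Sun [15] treated general semismooth equations in one variable. Other results exploit a known decomposition of $f$ into smooth pieces, or into smooth and explicit nonsmooth factors; see [10, 15, 18] and, in infinite dimensions, Mannel and Rund [12].

The closest result to ours is Theorem 4.3 of Adly and Ngai [1]. There $X$ is a Hilbert space, and $\mathcal H\colon X\rightrightarrows\mathcal L(X,Y)$ is nonempty near $\bar x$ and upper semicontinuous at $\bar x$, with $\mathcal H(\bar x)$ closed. For $x\ne\bar x$ near $\bar x$ it is assumed that

$$\|f(x)-f(\bar x)-H(x-\bar x)\|\le c\|x-\bar x\|^{1+\gamma}\quad\text{for all }H\in\mathcal H(x), \tag{3}$$

$$\mathcal H(x)\subseteq\mathcal H(x')+c\|x-\bar x\|^\gamma\,\mathbb B_{\mathcal L(X,Y)}\quad\text{if }\|x'-x\|<r_x, \tag{4}$$

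where $\gamma\in(0,1]$ and $\liminf_{x\to\bar x}r_x/\|x-\bar x\|\ge1$. The linearizations associated with $H\in\mathcal H(\bar x)$ are uniformly metrically regular and have $\bar x$ as their only zero. The operators $B_0-H$ are compact, and $d(B_0,\mathcal H(x_0))\le c\|x_0-\bar x\|^\gamma$. Under these conditions Broyden's method, with steps shortened according to $r_x$, admits a q-superlinearly convergent sequence. We show in Proposition 4.3 that (3) and (4) force $f$ to be Fréchet differentiable at $\bar x$ whenever $\dim X\ge2$.

Our aim is to obtain superlinear convergence when the first-order approximation of $f$ at $\bar x$ is nonlinear and unknown. We keep the requirement that its difference from $B_0$ be compact and small relative to the regularity constant. We replace (3) and (4) by B-differentiability at the single point $\bar x$, and we allow any uniformly smooth $X$. Theorem 4.1 gives, with a new update, q-superlinear convergence from every nearby point at a rate that does not involve the dimension. Theorem 4.2 gives an explicit rate when $X$ is a Hilbert space, the remainder is of Hölder type, and the difference from $B_0$ has values in a known finite-dimensional subspace. We know of no earlier superlinear result for unstructured nondifferentiable mappings in infinite dimensions.

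The update rests on an idea from nonlinear functional analysis: a Lipschitz function is almost affine near the middle of a chord of almost maximal slope. See Preiss [16] and especially Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3], who proved uniform affine approximability for Lipschitz maps from superreflexive spaces to finite-dimensional spaces. We turn this idea into a secant update in which each wrong prediction produces a better chord. The use of one test functional for each pair of candidates is modelled on the minimum distance method of Yatracos [19].

We write $\mathbb B[x,r]$ for closed balls and $\mathbb B_X=\mathbb B[0,1]$. A multifunction $\Phi$ with $0\in\Phi(\bar x)$ is *metrically regular* at $(\bar x,0)$ with constant $\kappa_0$ if $d(x,\Phi^{-1}(y))\le\kappa_0\,d(y,\Phi(x))$ for $(x,y)$ near $(\bar x,0)$. A Banach space $Z$ is *uniformly smooth* if

$$\varrho_Z(\tau):=\sup\{\tfrac12(\|a+\tau b\|+\|a-\tau b\|)-1:\ \|a\|=\|b\|=1\}=o(\tau)\quad(\tau\downarrow0).$$

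Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are examples. We use three standard facts: $\varrho_Z(\tau)/\tau$ is nondecreasing, a uniformly smooth norm is Fréchet differentiable off the origin, and $\mathbb R\oplus_2X$ is uniformly smooth when $X$ is.

## 2. A Dennis–Moré type estimate for set-valued steps

Fix a solution $\bar x$ of (1) and $B_0\in\mathcal L(X,Y)$. Put

$$N(x):=f(x)-B_0x,\qquad \bar y:=N(\bar x).$$

**Assumption (A1).** There are a positively homogeneous mapping $g\colon X\to Y$ and a nondecreasing function $\omega\colon(0,\infty)\to[0,\infty]$, with $\omega(0+)=0$, such that

$$\|N(\bar x+h)-\bar y-g(h)\|\le\omega(\|h\|)\|h\|\quad\text{for all }h\ne0. \tag{5}$$

The mapping $g$ is Lipschitz with constant $\delta>0$, and $g(\mathbb B_X)$ is relatively compact.

Relation (5) says that $f$ is *B-differentiable* at $\bar x$, with B-derivative $B_0+g$. Nothing is assumed about the continuity of $f$ at other points.

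**Assumption (A2).** There is $\kappa>0$ with $\kappa\delta<1$ and, for each $y$ near $\bar y$, a point $R(y)$ such that

$$0\in y+B_0R(y)+F(R(y)),\qquad \|R(y)-\bar x\|\le\kappa\|y-\bar y\|.$$

**Remark 2.1.** Let $\Phi(x):=f(\bar x)+B_0(x-\bar x)+F(x)$ be metrically regular at $(\bar x,0)$ with constant $\kappa_0<\kappa<1/\delta$. The inclusion in (A2) reads $\bar y-y\in\Phi(R(y))$. Since $d(\bar x,\Phi^{-1}(\bar y-y))\le\kappa_0\|y-\bar y\|$, a selection $R$ as in (A2) exists. If $\bar x$ is also isolated in $\Phi^{-1}(0)$, then $\|x-\bar x\|\le\kappa_0\,d(0,\Phi(x))$ near $\bar x$. In that case every selection with values in a small enough neighborhood of $\bar x$ satisfies (A2).

Multiplying the norm of $Y$ by $\kappa$, we assume from now on that $\kappa=1$ and $\delta<1$. Set

$$q:=\frac{1+\delta}2,\qquad\Lambda:=\frac4{1-\delta},\qquad\text{so that}\quad 1-q=q-\delta=\frac2\Lambda .$$

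Choose $\bar r\in(0,1]$ such that $\omega(\bar r)\le q-\delta$ and (A2) holds on $\mathbb B[\bar y,\bar r]$. Then

$$\|N(x)-\bar y\|\le q\|x-\bar x\|\quad\text{for }x\in\mathbb B[\bar x,\bar r]. \tag{6}$$

For $y\in\mathbb B[\bar y,\bar r]$ define $T(y):=N(R(y))$ and $\operatorname{res}(y):=\|T(y)-y\|/(1-q)$. From (6) and the triangle inequality,

$$\|T(y)-\bar y\|\le q\|y-\bar y\|,\qquad \|y-\bar y\|\le\operatorname{res}(y)\le\Lambda\|y-\bar y\|. \tag{7}$$

Thus one value of $f$ measures the error of $y$ up to the factor $\Lambda$.

We now describe a step. Let $\|z-\bar x\|\le r$ with $0<r\le\bar r/3$, and let $\varepsilon\in(0,1/3]$. Suppose we are given a finite set $S\subset Y$, norm-one functionals $y_1^*,\dots,y_p^*\in Y^*$, and $\delta$-Lipschitz affine functions $A_1,\dots,A_p\colon X\to\mathbb R$. The case $p=0$ is allowed. Each $s\in S$ gives a candidate for $\bar y$, namely

$$y_s:=N(z)-rs.$$

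If $\|s\|\le2$, then $\|y_s-\bar y\|\le3r\le\bar r$, so $R(y_s)$ is defined. We call $s$ *admissible* if $\|s\|\le2$ and

$$|\langle y_i^*,y_s\rangle-A_i(R(y_s))|\le10\varepsilon r\quad\text{for all }i. \tag{8}$$

For admissible $s$, the point $x=R(y_s)$ solves (2) with

$$\mathcal B(d):=\{B_0d-rs:\ s\in S,\ |\langle y_i^*,y_s\rangle-A_i(z+d)|\le10\varepsilon r\text{ for all }i\}.$$

As in the Dennis–Moré theorem, the approximation has to be accurate in only one direction, here $\bar x-z$.

**Lemma 2.2.** *Suppose that*

(a) *$\max_i|\langle y_i^*,s-s'\rangle|\ge q\|s-s'\|$ for all distinct $s,s'\in S$;*

(b) *$\|y_{\bar s}-\bar y\|\le3\varepsilon r$ for some $\bar s\in S$;*

(c) *$|\langle y_i^*,\bar y\rangle-A_i(\bar x)|\le4\varepsilon r$ for all $i$.*

*Then an admissible element exists, and every admissible $s$ satisfies $\operatorname{res}(y_s)\le10\Lambda^2\varepsilon r$.*

**Proof.** We have $r\|\bar s\|\le\|N(z)-\bar y\|+3\varepsilon r\le2r$. By (b), (c) and (A2), the left side of (8) for $\bar s$ is at most $(3+4+3\delta)\varepsilon r$. So $\bar s$ is admissible.

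Let $s$ be admissible and put $\Delta:=\|y_s-\bar y\|$. By (8), (c) and (A2),

$$|\langle y_i^*,y_s-\bar y\rangle|\le14\varepsilon r+\delta\Delta\quad\text{for all }i.$$

If $s\ne\bar s$, conditions (a) and (b) give

$$q(\Delta-3\varepsilon r)\le q\|y_s-y_{\bar s}\|\le17\varepsilon r+\delta\Delta.$$

Hence $\Delta\le20\varepsilon r/(q-\delta)=10\Lambda\varepsilon r$. The same bound holds for $s=\bar s$ by (b). Now apply (7). $\square$

## 3. A secant update for Lipschitz mappings

From now on $X$ is uniformly smooth. Put $V(w):=\delta\sqrt{1+\|w\|^2}$. This function is convex and differentiable, with $\|V'(w)\|\le\delta$. It is $\delta$ times the norm of $(1,w)$ in $Z:=\mathbb R\oplus_2X$. Since that norm is at least one,

$$V(w+d)-V(w)-\langle V'(w),d\rangle\le V(w+d)+V(w-d)-2V(w)\le2\varrho_Z(\|d\|).$$

For each $\alpha\in(0,1]$ we can therefore fix $\lambda=\lambda(\alpha)>0$ such that

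$$V(w+d)-V(w)-\langle V'(w),d\rangle\le\alpha\lambda/4\quad\text{for all }w\in X,\ \|d\|\le\lambda. \tag{9}$$

Set $M(\alpha):=\lceil4/(\alpha\lambda(\alpha))\rceil$. In a Hilbert space we take $\lambda(\alpha)=\alpha/4$, so that $M(\alpha)=\lceil16/\alpha^2\rceil$.

Let $\varphi\colon X\to\mathbb R$ be $\delta$-Lipschitz, and write $\hat\varphi(u)$ for a computed approximation of $\varphi(u)$. A *chord of tolerance $\alpha$* is a triple $(a,b,\rho)\in X\times X\times(0,\infty)$, stored together with values $\hat\varphi(a),\hat\varphi(b)$. We associate with it

$$c:=\frac{a+b}2,\qquad w:=\frac{\lambda(b-a)}{2\rho},\qquad \ell(u):=\frac{\hat\varphi(a)+\hat\varphi(b)}2+\langle V'(w),u-c\rangle .$$

We call $\mathbb B[c,\rho]$ its *ball* and $\ell$ its *predictor*. There are two operations on chords.

- To *start* a chord in $\mathbb B[c_0,\rho_0]$ is to set $(a,b,\rho):=(c_0,c_0,\rho_0/2)$.
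- To *cut* it at $u\in\mathbb B[c,\rho]$ is to replace it by $(a,u,\rho/2)$ if $\hat\varphi(u)>\ell(u)$, and by $(u,b,\rho/2)$ otherwise.

A cut replaces $w$ by $w\pm\lambda(u-c)/\rho$. As for a row of Broyden's matrix, the correction is parallel to the displacement and has the sign of the secant residual. We call the cut *valid* if $|\hat\varphi(u)-\ell(u)|\ge\alpha\rho$ and the three values $\hat\varphi(a),\hat\varphi(b),\hat\varphi(u)$ have errors at most $\alpha\rho/4$.

**Lemma 3.1.** *Let a chord be started in $\mathbb B[c_0,\rho_0]$ and then cut repeatedly. Its ball stays inside $\mathbb B[c_0,\rho_0]$. If all the cuts are valid, there are at most $M(\alpha)$ of them.*

**Proof.** Initially $a,b\in\mathbb B[c_0,\rho_0-2\rho]$. This property implies $\mathbb B[c,\rho]\subseteq\mathbb B[c_0,\rho_0-\rho]$, so it is preserved by a cut. This proves the first assertion.

For the second, consider

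$$\Psi:=\frac{\lambda(\varphi(b)-\varphi(a))}{2\rho}-V(w).$$

Initially $\Psi=-\delta>-1$, and always $\Psi\le\delta\|w\|-V(w)\le0$. For a valid cut at $u$, put

$$e:=\varphi(u)-\frac{\varphi(a)+\varphi(b)}2-\langle V'(w),u-c\rangle,\qquad d:=\frac{\lambda(u-c)}\rho .$$

Then $\|d\|\le\lambda$. The number $e$ has the sign of $\hat\varphi(u)-\ell(u)$, and $|e|\ge\alpha\rho/2$. Call this sign $\sigma$. The cut replaces $w$ by $w+\sigma d$. The first term of $\Psi$ becomes $\lambda(\varphi(u)-\varphi(a))/\rho$ if $\sigma=1$, and $\lambda(\varphi(b)-\varphi(u))/\rho$ if $\sigma=-1$. In both cases this term changes by $\lambda|e|/\rho+\langle V'(w),\sigma d\rangle$. By (9), the increase of $\Psi$ is

$$\frac{\lambda|e|}\rho-\big[V(w+\sigma d)-V(w)-\langle V'(w),\sigma d\rangle\big]\ge\frac{\alpha\lambda}4 .$$

The bound on the number of cuts follows. $\square$

To treat several functionals with one evaluation, we nest their chords. Given $\varepsilon\in(0,1/3]$, define

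$$\alpha_1:=\varepsilon,\qquad M_i:=M(\alpha_i),\qquad\alpha_{i+1}:=2^{-M_i-1}\alpha_i .$$

Suppose that approximations $\hat g(u)$ of $g(u)$ can be requested for $u\in\mathbb B_X$. A *model of accuracy $\varepsilon$* consists of:

- a finite set $S\subset Y$;
- norm-one functionals $y_1^*,\dots,y_p^*$, one for each unordered pair of distinct $s,s'\in S$, chosen so that $|\langle y_i^*,s-s'\rangle|=\|s-s'\|$;
- for each $i$, a chord of tolerance $\alpha_i$ for $\varphi_i:=\langle y_i^*,g(\cdot)\rangle$, with ball $\mathbb B[c_i,\rho_i]$ and predictor $\ell_i$, which uses the values $\hat\varphi_i=\langle y_i^*,\hat g(\cdot)\rangle$.

Put $(c_{p+1},\rho_{p+1}):=(0,1)$. Chord $i$ is always started in $\mathbb B[c_{i+1},\rho_{i+1}]$. The innermost ball $\mathbb B[c,\rho]:=\mathbb B[c_1,\rho_1]$ is the *probe ball*. In the *initial state*, $S=\{0\}$ and $p=0$.

To *train* the model at $h\in\mathbb B_X$, put $u:=c+\rho h$, request $\hat g(h)$ and $\hat g(u)$, and apply the first of the following rules that fits.

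**(T1)** If $d(\hat g(h),S)>\varepsilon$, add $\hat g(h)$ to $S$ and choose the functionals for the enlarged set. Start the chords $p,\dots,1$ afresh, in this order, using the exact value $g(0)=0$.

**(T2)** If $|\hat\varphi_i(u)-\ell_i(u)|>\varepsilon\rho$ for some $i$, cut one such chord $i$ at $u$. Then start the chords $i-1,\dots,1$ afresh. This needs one more request, at the new midpoint $c_i$.

**(T3)** Otherwise leave the model unchanged.

By Lemma 3.1 the balls are nested and contained in $\mathbb B_X$. Training is therefore well defined whatever the errors in $\hat g$, and it uses at most three requests.

Let $n(\varepsilon)$ be the largest cardinality of a subset of $g(\mathbb B_X)$ whose points have mutual distances greater than $\varepsilon/2$. It is finite by (A1). With $P:=n(\varepsilon)^2$, put

$$\eta(\varepsilon):=\alpha_{P+1}/4,\qquad L(\varepsilon):=n(\varepsilon)\prod_{i=1}^P(M_i+1).$$

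**Proposition 3.2.** *Let a model of accuracy $\varepsilon$ be trained, from its initial state, at any sequence of points of $\mathbb B_X$. Suppose that every requested value has error at most $\eta:=\eta(\varepsilon)$. Then $4\eta\le\varepsilon\rho$ at all times, and at most $L(\varepsilon)$ trainings change the model.*

**Proof.** The points of $S$ have mutual distances greater than $\varepsilon$, and each is within $\eta\le\varepsilon/4$ of a point of $g(\mathbb B_X)$. Hence $|S|\le n(\varepsilon)$ and $p\le P$.

Let $m_i$ be the number of cuts of chord $i$ since it was last started, so that $\rho_i=2^{-m_i-1}\rho_{i+1}$. Suppose that all cuts so far were valid. Lemma 3.1 gives $m_i\le M_i$, hence $\alpha_i\rho_i\ge\alpha_{i+1}\rho_{i+1}$. Consequently

$$\varepsilon\rho\ge\alpha_i\rho_i\ge\alpha_{p+1}\ge4\eta\quad\text{for }1\le i\le p+1.$$

These inequalities show that the next cut made by (T2) is valid. By induction all cuts are valid, and the inequalities always hold.

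While $S$ is fixed, each use of (T2) increases $(m_p,\dots,m_1)$ in the lexicographic order. There are thus at most $\prod_{i\le P}(M_i+1)-1$ such uses before the next use of (T1). Since $S$ takes at most $n(\varepsilon)$ values, the result follows. $\square$

## 4. Convergence of the chord update method

The method uses $x_0$, $B_0$, the selection $R$, the constants $\kappa,\delta$ and the function $\lambda(\cdot)$. It needs no further information about $g$ or $\omega$.

**Algorithm (CUA).** For every *level* $j\ge1$ keep a model of accuracy $\varepsilon_j:=2^{-j}/(10\Lambda^3)$ and a counter $\nu_j$. At the outset all models are in the initial state and all counters are zero. During iteration $k=0,1,\dots$, level $j$ is *available* as long as $j+\nu_j\le k^{1/4}$. Iteration $k$ is as follows.

*Step 1.* Put $y:=N(x_k)$, $z:=R(y)$ and $r=r_k:=\operatorname{res}(y)$. If $r=0$, stop and return $z$.

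*Step 2 (trial).* If no level is available, put $x_{k+1}:=z$ and end the iteration. Otherwise take the model of the largest available level $j$, with probe ball $\mathbb B[c,\rho]$. Put $\varepsilon:=\varepsilon_j$, $t:=r/\rho$ and

$$A_i(x):=\langle y_i^*,N(z+tc)\rangle-t\,\ell_i\Big(c+\frac{z-x}t\Big),\qquad i=1,\dots,p. \tag{10}$$

If admissible elements exist, select one of them, $s$. If it satisfies

$$\operatorname{res}(y_s)\le2^{-j}r/\Lambda, \tag{11}$$

put $x_{k+1}:=R(y_s)$ and end the iteration. In all other cases the trial *fails*.

*Step 3 (update after a failure).* Let $l$ be the least integer with $q^l\le\varepsilon/2$. Put

$$z':=R(T^l(y)),\qquad h:=\frac{z-z'}{\max\{r,\|z-z'\|\}} .$$

Train the model of level $j$ at $h$, answering its requests by

$$\hat g(u):=\frac{N(z+\sqrt r\,u)-N(z)}{\sqrt r}. \tag{12}$$

Increase $\nu_j$ by one. If $\nu_j$ is now a power of two, return this model to its initial state. Go back to Step 2.

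**Theorem 4.1.** *Let $X$ be uniformly smooth, let $Y$ be a Banach space, and let* (A1) *and* (A2) *hold, normalized so that $\kappa=1$. For every $x_0$ with $\|x_0-\bar x\|\le\bar r/(3\Lambda)$, algorithm* (CUA) *is well defined. It either stops and returns $\bar x$, or generates a sequence with*

$$\|x_{k+1}-\bar x\|\le\theta_k\|x_k-\bar x\|,\qquad\theta_k\le q,\qquad\theta_k\to0 .$$

*The sequence $(\theta_k)$ depends only on $\delta$ and on the functions $\omega(\cdot)$, $n(\cdot)$ and $\lambda(\cdot)$. For $k\ge1$, the first $k$ iterations use at most $3k+Ck^{3/4}$ values of $f$, where $C$ depends only on $\delta$.*

**Proof.** Suppose that $\|x_k-\bar x\|\le q^k\bar r/(3\Lambda)$. By (6), (7) and (A2),

$$\|z-\bar x\|\le\|y-\bar y\|\le r_k\le\Lambda q\|x_k-\bar x\|\le q^k\bar r/3. \tag{13}$$

If $r_k=0$, then $z=\bar x$. Otherwise we are in the setting of Section 2, since the functions (10) are affine and $\delta$-Lipschitz. Every failure increases the counter of an available level, so the iteration ends. If it ends with no level available, then $\|x_{k+1}-\bar x\|\le q\|x_k-\bar x\|$. If it ends with a successful trial at level $j$, then (7), (11) and (13) give

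$$\|x_{k+1}-\bar x\|\le\operatorname{res}(y_s)\le2^{-j}q\|x_k-\bar x\|. \tag{14}$$

By induction the method is well defined, and (13) holds at every iteration.

Fix a level $j$, and write $\varepsilon=\varepsilon_j$, $\eta=\eta(\varepsilon_j)$ and $L_j=L(\varepsilon_j)$. Let $k_j$ be the least positive integer such that

$$2\sqrt r+2\omega(2\sqrt r)\le\eta\quad\text{and}\quad\omega(r/\eta)\le\eta\qquad\text{for }0<r\le q^{k_j}. \tag{15}$$

For $u\in\mathbb B_X$ we have $\|z+\sqrt r\,u-\bar x\|\le2\sqrt r$. Also $\|N(z)-\bar y\|\le r$ and, by homogeneity,

$$\|g(z-\bar x+\sqrt r\,u)-\sqrt r\,g(u)\|\le\delta r .$$

By (5), the error in (12) is therefore at most $2\sqrt r+2\omega(2\sqrt r)$. From iteration $k_j$ on, it is at most $\eta$.

**Claim 1.** *If the model of level $j$ is returned to its initial state during an iteration $k\ge k_j$, then the training that follows each later failure at this level changes the model.*

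*Proof of Claim 1.* Proposition 3.2 applies to the model, so $4\eta\le\varepsilon\rho$. Suppose that a trial fails and that the subsequent training uses (T3). Put $\bar h:=(z-\bar x)/r\in\mathbb B_X$. Since $\|z'-\bar x\|\le q^lr\le\varepsilon r/2$, the vector $(z-z')/r$ is within $\varepsilon/2$ of $\bar h$. Its norm is then at most $1+\varepsilon/2$, so it is also within $\varepsilon/2$ of $h$. Thus $\|h-\bar h\|\le\varepsilon$.

We check the hypotheses of Lemma 2.2 for the failed trial. Condition (a) holds by the choice of the functionals.

Since (T1) did not apply, some $\bar s\in S$ satisfies $\|\hat g(h)-\bar s\|\le\varepsilon$. Hence

$$\|y_{\bar s}-\bar y\|\le r\omega(r)+r\|g(\bar h)-\bar s\|\le r(\eta+\delta\varepsilon+\eta+\varepsilon)\le3\varepsilon r,$$

which is (b).

Put $\bar u:=c+\rho\bar h\in\mathbb B_X$. Rule (T2) did not apply at $c+\rho h$, and $\varphi_i-\ell_i$ is $2\delta$-Lipschitz. Therefore

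$$|\varphi_i(\bar u)-\ell_i(\bar u)|\le\varepsilon\rho+\eta+2\delta\varepsilon\rho\le3\varepsilon\rho+\eta .$$

Now $z+tc=\bar x+t\bar u$ and $t=r/\rho\le r/\eta$. By (5), (10), (15) and homogeneity,

$$|A_i(\bar x)-\langle y_i^*,\bar y\rangle|\le t\,|\varphi_i(\bar u)-\ell_i(\bar u)|+t\omega(t)\le t(3\varepsilon\rho+2\eta)\le4\varepsilon r,$$

which is (c).

By Lemma 2.2 an admissible element exists, and the selected one satisfies $\operatorname{res}(y_s)\le10\Lambda^2\varepsilon r=2^{-j}r/\Lambda$. So the trial did not fail, a contradiction.

**Claim 2.** *At all times, $\nu_j\le K_j:=3\max\{k_j,L_j\}$.*

*Proof of Claim 2.* The availability rule ensures that $\nu_j\le k^{1/4}$ throughout iteration $k$. Let $Q$ be the least power of two exceeding $\max\{k_j,L_j\}$. If $\nu_j$ reaches $Q$, it does so during an iteration $k\ge k_j$, and the model is then reset. The next reset would come only after $Q\ge L_j+1$ further failures and their trainings. By Claim 1 and Proposition 3.2, at most $L_j$ such failures can occur. Hence $\nu_j\le Q+L_j\le K_j$.

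We return to the theorem. If $k\ge(j+K_j)^4$, level $j$ is available throughout iteration $k$. That iteration must then end with a successful trial at a level at least $j$. Let $J(k)$ be the largest $j$ with $(j+K_j)^4\le k$, or zero if there is none. Then $J(k)\to\infty$, and (14) gives the asserted estimate with $\theta_k:=q\,2^{-J(k)}$. The numbers $K_j$ depend only on the stated data.

It remains to count evaluations. Apart from $N(x_0)$ and the failures, an iteration needs at most the three values $N(z)$, $N(z+tc)$ and $N(x_{k+1})$. A failure at level $j$, together with Step 3, costs at most $l+5\le C'j$ values, with $C'$ depending only on $\delta$. The first $k$ iterations involve only levels $j\le k^{1/4}$, each with at most $k^{1/4}$ failures. Their total cost is at most $C'k^{3/4}$. $\square$

Because of the nesting, the bound $\theta_k$ tends to zero very slowly. Nesting can be avoided when $g(X)$ lies in a known subspace $Y_0$ of finite dimension $m$. Choose norm-one functionals $y_1^*,\dots,y_p^*$ with

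$$\max_i|\langle y_i^*,y\rangle|\ge q\|y\|\quad\text{for }y\in Y_0 .$$

The norming functionals of a maximal $(1-q)$-separated subset of the unit sphere of $Y_0$ have this property, and a volume comparison gives $p\le(1+\Lambda)^m$. Let **(CUA′)** be (CUA) with the following changes.

- A model of accuracy $\varepsilon$ uses these functionals and a fixed finite $\varepsilon$-net $S\subset Y_0$ of $\mathbb B_{Y_0}$. In its initial state it has $p$ separate chords, each of tolerance $\varepsilon$ and each started in $\mathbb B_X$.
- In (10), the function $A_i$ is formed with $c_i$ and $t_i:=r/\rho_i$ in place of $c$ and $t$.
- Training at $h$ cuts, at $u_i:=c_i+\rho_ih$, every chord $i$ with $|\hat\varphi_i(u_i)-\ell_i(u_i)|>\varepsilon\rho_i$.

**Theorem 4.2.** *In addition to the hypotheses of Theorem 4.1, let $X$ be a Hilbert space, let $g(X)\subseteq Y_0$, and let $\omega(t)\le c_*t^\gamma$ for $0<t\le\bar r$, where $\gamma>0$. Then* (CUA′) *either returns $\bar x$ or satisfies*

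$$\|x_{k+1}-\bar x\|\le\min\{q,\,C(k+1)^{-1/8}\}\,\|x_k-\bar x\| .$$

*It reaches accuracy $\tau$ with $O\big(\log(1/\tau)/\log\log(1/\tau)\big)$ values of $f$ as $\tau\downarrow0$. The constants depend only on $m,\delta,c_*,\gamma,\bar r$.*

**Proof.** Put $\eta(\varepsilon):=2^{-M(\varepsilon)-3}\varepsilon$ and $L(\varepsilon):=pM(\varepsilon)$. Suppose that all requested values have error at most $\eta(\varepsilon)$. By Lemma 3.1 and induction, all cuts are valid and $4\eta(\varepsilon)\le\varepsilon\rho_i$ for every $i$. Hence at most $L(\varepsilon)$ trainings change the model. This replaces Proposition 3.2.

In Claim 1, condition (a) holds by the choice of the functionals. Condition (b) holds because $g(\bar h)\in\mathbb B_{Y_0}$ and $\omega(r)\le\eta$. The verification of (c) applies to each chord with its own $c_i,\rho_i,t_i$. Claim 2 and the definition of $\theta_k$ are unchanged.

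Now $M(\varepsilon_j)=O(4^j)$, so $L_j$ and $\log(1/\eta(\varepsilon_j))$ are $O(4^j)$. By (15) and the bound on $\omega$, also $k_j=O(4^j)$. Thus $(j+K_j)^4=O(2^{8j})$, which gives $\theta_k=O((k+1)^{-1/8})$. It follows that

$$\|x_k-\bar x\|\le C^k(k!)^{-1/8}\|x_0-\bar x\| .$$

A failure at level $j$ costs $O(p+j)$ values, so $k$ iterations cost at most $(p+2)k+O(k^{3/4})$ values. The complexity bound follows. $\square$

We next compare our hypotheses with those of [1].

**Proposition 4.3.** *Let $X$ be a Hilbert space with $\dim X\ge2$. Let $\mathcal H$ be nonempty near $\bar x$ and upper semicontinuous at $\bar x$, with $\mathcal H(\bar x)$ closed. Suppose that* (3) *and* (4) *hold with $\liminf_{x\to\bar x}r_x/\|x-\bar x\|>0$. Then $f$ has a Fréchet derivative $A\in\mathcal H(\bar x)$ at $\bar x$, and*

$$\sup_{H\in\mathcal H(x)}\|H-A\|=O(\|x-\bar x\|^\gamma)\quad\text{as }x\to\bar x,\ x\neq\bar x .$$

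**Proof.** Take $\bar x=0$, and fix $\theta>0$ with $r_x>\theta\|x\|$ for small $x\ne0$. Let $\|x\|/2\le\|x'\|\le\|x\|$. A circular arc followed by a radial segment joins $x$ to $x'$ within this annulus, with length at most $4\|x\|$. Divide the path into $\lceil8/\theta\rceil$ equal parts and apply (4) to each. This gives

$$\mathcal H(x)\subseteq\mathcal H(x')+C_1\|x\|^\gamma\,\mathbb B_{\mathcal L(X,Y)}. \tag{16}$$

Given $H_0\in\mathcal H(x)$, we can therefore choose $H_i\in\mathcal H(2^{-i}x)$ converging to an operator $A$, with $\|H_i-A\|\le C_2\|2^{-i}x\|^\gamma$. Upper semicontinuity and closedness give $A\in\mathcal H(0)$.

If $2^{-i-1}\|x\|\le\|x'\|\le2^{-i}\|x\|$, then by (16) the set $\mathcal H(x')$ contains an operator within $C_3\|x'\|^\gamma$ of $A$. By (3), $A$ is the Fréchet derivative of $f$ at $0$. In particular $A$ does not depend on $x$ or $H_0$, and the estimate for $i=0$ gives the last assertion. $\square$

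**Remark 4.4.** Suppose that $\dim X\ge2$ and that the hypotheses of the superlinear part of [1, Theorem 4.3] hold. Then (A1) holds with the compact *linear* mapping $g=A-B_0$, whose norm is $O(\|x_0-\bar x\|^\gamma)$, and with $\omega$ independent of $B_0$. The stability of metric regularity [1, Theorem 3.1] gives (A2), with constant and neighborhood independent of $B_0$ near $A$. So Theorem 4.1 applies to all these problems for $x_0$ near $\bar x$. It dispenses with the linearity of $g$, the Hölder remainder, the radii $r_x$, the isolatedness of $\bar x$ and the Hilbert structure. In dimension one, [1] also admits large kinks such as that of $|x|$, which the condition $\kappa\delta<1$ excludes.

The update differs from Broyden's and uses more evaluations per iteration. Still, the error $\epsilon_n$ of the latest iterate after $n$ evaluations satisfies $\epsilon_n^{1/n}\to0$. The convergence is thus superlinear in the number of evaluations as well.

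**Example 4.5.** (i) Let $f(x)=B_0x+\phi(Kx)$, where $K$ is a compact linear operator and $\phi$ is Lipschitz and directionally differentiable at $K\bar x$. The difference quotients of $\phi$ are equi-Lipschitz, so they converge uniformly on the relatively compact set $K(\mathbb B_X)$. Hence (A1) holds with $g(h)=\phi'(K\bar x;Kh)$.

This includes the variational inequality

$$0\in-\Delta x+\psi(x)-b+N_C(x)$$

in $X=H_0^1(\Omega)$, $Y=H^{-1}(\Omega)$. Here $\Omega$ is bounded, $N_C$ is the normal cone to a nonempty closed convex set, and $\psi\colon\mathbb R\to\mathbb R$ is directionally differentiable, with Lipschitz constant below the first Dirichlet eigenvalue $\mu_1$. One takes for $K$ the embedding into $L^2(\Omega)$, and has $\kappa=1$, $\delta=\operatorname{Lip}(\psi)/\mu_1$. No condition is needed on the set where $\bar x$ meets the kinks of $\psi$.

(ii) Matoušek and Matoušková [13] constructed an equivalent norm $|\cdot|$ on $\ell^2$ whose points of Fréchet differentiability form an Aronszajn null set. For $b\in Y\setminus\{0\}$, the mapping $g(h)=|h|\,b$ is homogeneous, Lipschitz and compact. Thus (A1) allows B-derivatives that are Fréchet differentiable at almost no direction.

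Finally, neither compactness nor B-differentiability can be omitted. The arguments are of the classical resisting-oracle type [14].

**Proposition 4.6.** *Let $\delta\in(0,1)$, $\beta>0$, $F\equiv\{0\}$ and $B_0=I$. Consider any deterministic method that evaluates $f$ at adaptively chosen points $\xi_1,\xi_2,\dots$ and outputs $o_n$ after $n$ evaluations. In each of the following cases there is an $f$, with $f-I$ $\delta$-Lipschitz, whose unique zero $\bar x$ satisfies $\|\bar x\|\le\beta$ and $\liminf_n\|o_n-\bar x\|^{1/n}>0$:*

(i) *$X=Y=\ell^2$, with $f$ affine;*

(ii) *$X=Y=\mathbb R$.*

**Proof.** (i) Fix a unit vector $e_1$. When $\xi_n$ is submitted, choose a unit vector $e_{n+1}$ orthogonal to $e_1,\dots,e_n$, to $\xi_1,\dots,\xi_n$ and to all earlier outputs. Let

$$f(x):=x-\beta(1-\delta)e_1-\delta\sum_{i\ge1}\langle x,e_i\rangle e_{i+1}.$$

The value $f(\xi_n)$ involves only $e_1,\dots,e_{n+1}$, so the construction is consistent. The zero is $\bar x=\beta(1-\delta)\sum_i\delta^{i-1}e_i$. Since $e_{n+2}\perp o_n$, we get $\|o_n-\bar x\|\ge\beta(1-\delta)\delta^{n+1}$.

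(ii) Put $z_0=o_0=0$, $f_0(x)=x$, $l_n:=\beta(\delta/10)^n$ and $I_n:=[z_n-l_n,z_n+l_n]$. When $\xi_n$ is submitted, choose

$$z_n\in\{z_{n-1},\ z_{n-1}\pm\delta l_{n-1}/4\}$$

so that $I_n$ contains neither $\xi_n$ nor $o_{n-1}$. This is possible because the three candidate intervals are disjoint. All three lie in the middle half of $I_{n-1}$.

Let $\chi_n$ equal one on that middle half, vanish outside $I_{n-1}$, and be affine in between. Put $f_n:=f_{n-1}-(z_n-z_{n-1})\chi_n$ and answer $f_n(\xi_n)$. Then $f_n(x)=x-z_n$ on $I_n$, and later corrections do not alter earlier answers. The corrections have slopes of size at most $\delta/2$, on disjoint intervals. So the uniform limit $f$ has $f-I$ $\delta$-Lipschitz. Its zero $\bar x=\lim z_n$ lies in the middle half of every $I_n$, whence $|o_{n-1}-\bar x|\ge l_n/2$. $\square$

## 5. Concluding remarks

In a uniformly smooth space, superlinear convergence from function values does not require a linear derivative at the solution. Under (A2), it is enough that the B-derivative be a compact $\delta$-Lipschitz perturbation of the initial operator. The bounded deterioration estimate of the classical theory is replaced by the increase of the quantity $\Psi$ in Lemma 3.1.

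Our bounds count values of $f$ in exact arithmetic. They do not count the solutions of the linearized inclusion, of which a trial may need one for each element of $S$. The general bound on $\theta_k$ is very weak, and we make no claim of practical efficiency. We do not know whether the nesting of chords can be avoided for general compact $g$, or whether $\kappa\delta<1$ can be replaced by a regularity condition on $f+F$ alone.
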